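# Optimal algorithms for locally private hypothesis selection with approximation factor two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypothesis selection asks for a distribution that fits the data nearly as well as the best of $k$ candidates. The best possible approximation factor in total variation is $2$, but the known sample-optimal protocol under $\varepsilon$-local differential privacy has factor $9$ and is optimal only for $\varepsilon=O(1)$ and constant confidence. We attain factor $2$, with additive error $\alpha$ and failure probability $\beta$, from
$$O\!\left(\frac{k\log(1/\beta)}{\alpha^2\min\{\varepsilon,\varepsilon^2\}}+\frac{\log(k/\beta)}{\alpha^2}\right)$$
users. A matching lower bound holds in all four parameters, even for fully interactive protocols. We also show that factor $2$, unlike factor $3$, needs interaction: the non-interactive complexity of factor $2+\gamma$ is $k^{\tilde\Theta(1/\gamma)}$.

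## 1 Introduction

Many density estimators first produce a finite list of candidates and then use data to compete with the best one. The list rarely contains the true distribution, so the final error is a multiple of the best candidate's error. More data does not reduce this multiple. Its optimal value is $3$ if the output must belong to the list, and $2$ otherwise (Chan et al., 2014; Bousquet et al., 2019).

Recent work studies this task under local differential privacy (LDP), where users randomize their data before sending it (Gopi et al., 2020; Pour et al., 2024; Kamath et al., 2025). These protocols save users at the price of a larger factor. Their bounds also leave gaps in the privacy and confidence parameters. How many users does the optimal factor require, and does it require interaction?

**Contributions.** Let $h_1,\dots,h_k$ be known distributions on a measurable space. Each of $n$ users holds an independent sample from an unknown distribution $p$. Users send finite strings to a randomized server, which outputs a distribution $\hat\theta$.

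A protocol is *$\varepsilon$-LDP* if, for every value of the server's coins, changing one user's sample changes the probability of any transcript by a factor of at most $e^\varepsilon$. In a *fully interactive* protocol, users may speak repeatedly. In a *sequential* protocol, each speaks once. In a *non-interactive* protocol, each speaks once and sees no other message. A protocol is *$(C,\alpha,\beta)$-accurate* if, for every $p$, with probability at least $1-\beta$,
$$\mathrm{TV}(\hat\theta,p)\le C\cdot\mathrm{OPT}+\alpha,\qquad \mathrm{OPT}:=\min_i\mathrm{TV}(p,h_i).$$
Set $\kappa=\min\{\varepsilon,\varepsilon^2\}$ and
$$n^*=\frac{k\log(1/\beta)}{\alpha^2\kappa}+\frac{\log(k/\beta)}{\alpha^2}.$$

*Table 1: Results for LDP hypothesis selection. Here $\varepsilon_0=\min\{\varepsilon,1\}$. In the last row, $\varepsilon$ is fixed and $\alpha,\beta$ are small constants depending on $\gamma$.*

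| reference | factor | users | interaction |
|---|---|---|---|
| Mahalanabis and Štefankovič (2008), privatized | $3$ | $\tilde O(k^2/(\alpha\varepsilon_0)^2)$ | none |
| Gopi et al. (2020), $\beta=1/10$ | $27$ | $O(k\log k\log\log k/(\alpha\varepsilon_0)^2)$ | $O(\log\log k)$ rounds |
| Pour et al. (2024) | $9$ | $O(k\log^2(1/\beta)/(\alpha\varepsilon_0)^2)$ | $O(\log\log k)$ rounds |
| **Ours (Theorem 2)** | $2$ | $O(n^*)$ | sequential |
| **Ours (Theorem 4)** | any | $\Omega(n^*)$ | full |
| **Ours (Theorems 3, 5)** | $2+\gamma$ | $k^{\tilde\Theta(1/\gamma)}$ | none |

We prove the following.

- A sequential protocol achieves factor $2$ with $O(n^*)$ users, for every $\varepsilon>0$. The cost of privacy is added to the non-private cost $\log(k/\beta)/\alpha^2$.
- Every protocol needs $\Omega(n^*)$ users, whatever its factor. Thus the best factor and the best sample complexity are attained together.
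- Without interaction, factor $2+\gamma$ can be achieved with $k^{O(1/\gamma)}$ users and requires $k^{\Omega(1/(\gamma\log^4(1/\gamma)))}$. In particular, no non-interactive protocol achieves factor $2$ with $\mathrm{poly}(k,1/\alpha,1/\beta,1/\varepsilon)$ users.

### 1.1 Our techniques

**Algorithms.** We start from the stochastic no-regret dynamics of Soma et al. (2022) for group distributionally robust optimization (DRO). There a bandit algorithm weights the groups and decides which one to query. With the Tsallis entropy, the rate has no logarithm in the number of groups, but it holds only against a *fixed* comparator.

For group DRO this is weaker than optimality. For hypothesis selection it is enough. We treat the hypotheses as groups, and the only comparator that matters is the best hypothesis, which is fixed before the protocol starts. To get the right dependence on $\beta$, we mix the query distribution with the uniform one. To exploit large $\varepsilon$, we ask each user about several hypotheses and add a Shannon entropy term to the regularizer.

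Our tests are step functions of a weighted rank, so they depend on the current weights. For the non-interactive protocol, we replace the step by a polynomial of degree $O(1/\gamma)$. The resulting tests all lie in the span of $k^{O(1/\gamma)}$ fixed queries.

**Lower bounds.** The interactive bound is a change of measure on the hypercube. The non-interactive bound shows that the polynomial degree is a real obstacle. We hide a small set of hypotheses, on which a non-interactive protocol can only learn low-degree information. Factor $2+\gamma$ would then give a low-degree polynomial that approximates $|z|$ too well.

### 1.2 Related work

The minimum distance estimate of Yatracos (1985) has factor $3$. Mahalanabis and Štefankovič (2008) gave versions with $O(k^2)$ non-adaptive or $O(k)$ adaptive queries. Bousquet et al. (2019) obtained factor $2$, and Bousquet et al. (2021) did so with nearly optimal sample size. We use their goal of being as close to each $h_i$ as $p$ is, and their separation argument.

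The closest non-private work is Kale et al. (2026). They achieve factor $2$ with $O(\log(k/\beta)/\alpha^2)$ samples by averaging weighted quantiles of the hypotheses over rounds. Our Lemma 1 uses the same device, and we claim no novelty for it. Privatizing a full-information method of this kind one test at a time costs order $k\log k$ users.

Under LDP, Gopi et al. (2020) proved the lower bound $\Omega(k/(\alpha^2\kappa))$, building on Braverman et al. (2016) and Duchi and Rogers (2019). Theorem 4 uses the same type of instance and adds the confidence dependence. Kamath et al. (2025) obtained a constant factor non-interactively with $\tilde O(k^{3/2})$ users. For other tasks, superpolynomial benefits of interaction were shown by Kasiviswanathan et al. (2011) using parities and by Daniely and Feldman (2019) using duality. Theorem 5 draws on both ideas.

Our bandit player combines known components: the Tsallis entropy (Audibert and Bubeck, 2009), its sum with the Shannon entropy (Zimmert and Seldin, 2020), decoupled exploration (Avner et al., 2012), and several observations per round (Seldin et al., 2014).

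**Notations.** We assume $k\ge2$, $0<\alpha\le1/10$ and $0<\beta\le1/8$. Logarithms are natural, and $\Delta_k$ is the probability simplex. We identify the hypotheses with their densities under a common measure $\mu$. For a signed measure $\nu$, let $\langle f,\nu\rangle=\int f\,d\nu$. A *test* is a measurable function with values in $[0,1]$, so $\langle f,p-h\rangle\le\mathrm{TV}(p,h)=\frac12\|p-h\|_1$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2 Hypothesis selection as group DRO

**Group losses.** Assign to hypothesis $i$ the convex loss
$$L_i(\theta)=\mathrm{TV}(\theta,h_i)-\mathrm{TV}(p,h_i).$$
All these losses vanish at $\theta=p$. Let $h_{i^*}$ be a best hypothesis. The triangle inequality gives
$$L_{i^*}(\theta)\le\alpha\quad\Longrightarrow\quad\mathrm{TV}(\theta,p)\le2\,\mathrm{OPT}+\alpha.\tag{1}$$

**Observable upper bounds.** On a large domain, $L_i$ cannot be estimated from few samples. However, when $\theta$ is a best response to weights $q$, the losses have upper bounds that are linear in $p$ and have weighted average zero.

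**Lemma 1.** *For every $q\in\Delta_k$ with positive entries, there are a distribution $\theta$ and tests $f_1,\dots,f_k$, not depending on $p$, such that $\sum_iq_if_i$ is constant and $\langle f_i,\theta-h_i\rangle=\mathrm{TV}(\theta,h_i)$ for all $i$. Consequently, $g_i:=\langle f_i,\theta-p\rangle$ satisfies*
$$L_i(\theta)\le g_i\quad(i\in[k]),\qquad q^\top g=0.\tag{2}$$

By (2), the cumulative loss of group $i$ is at most the regret of the $q$-player against $i$ for the gains $g$.

## 3 Algorithms

We first analyze one algorithm with a general message length and noise level. We then choose its parameters, and finally remove interaction. The proofs are in Appendix B.

### 3.1 Algorithm for general feedback

Let $b\in[k]$ be the number of bits per round and $\rho\in(0,1]$ their reliability. Set $a=\rho\alpha$ and
$$\Psi(q)=-2A\sum_i\sqrt{q_i}+B\sum_iq_i\log q_i,\qquad A=\frac{64\sqrt k}{ab},\quad B=\frac{16}{a}.$$
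Let $D_\Psi$ be the Bregman divergence of $\Psi$.

> **Algorithm 1.** Start from $q_1=(1/k,\dots,1/k)$. For $t=1,\dots,T$:
> 1. Obtain $\theta_t$ and $f_{t,1},\dots,f_{t,k}$ from Lemma 1 with weights $q_t$.
> 2. Draw $b$ independent indices from $r_{t,i}=(q_{t,i}+1/k)/2$. Let $S_t$ be the set of indices drawn, and let $\pi_{t,i}=1-(1-r_{t,i})^b$.
> 3. A new user with sample $X$ sends signs $(Y_{t,i})_{i\in S_t}$, independent given $X$, with means $\rho(2f_{t,i}(X)-1)$.
> 4. For $i\in S_t$, set $y_{t,i}=\frac12\big(\rho(2\langle f_{t,i},\theta_t\rangle-1)-Y_{t,i}\big)$ and $\hat g_{t,i}=y_{t,i}/\pi_{t,i}$. For $i\notin S_t$, set $\hat g_{t,i}=0$.
> 5. Update $q_{t+1}=\arg\max_{q\in\Delta_k}\{\hat g_t^\top q-D_\Psi(q,q_t)\}$.
>
> Return $\bar\theta=\frac1T\sum_t\theta_t$.

**Theorem 1.** *Suppose that*
$$T\ge\frac{900}{\rho^2\alpha^2}\left(\frac kb\log\frac e\beta+\log k\right).$$
*Then $\Pr(L_i(\bar\theta)>\alpha)\le\beta$ for every $p$ and every fixed $i$. In particular, Algorithm 1 is $(2,\alpha,\beta)$-accurate.*

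### 3.2 Algorithm for local privacy

**Theorem 2.** *With $b=\min\{k,\max\{1,\lfloor\varepsilon\rfloor\}\}$ and $\rho=\tanh(\varepsilon/(2b))$, Algorithm 1 is a sequential $\varepsilon$-LDP protocol that is $(2,\alpha,\beta)$-accurate with $O(n^*)$ users.*

**Limited communication.** With $\rho=1$, Theorem 1 gives factor $2$ from $b$-bit messages. The number of users is $O(n^*)$ with $\kappa$ replaced by $b$.

**Fewer rounds.** The analysis does not require the bits of one round to come from the same user. For $\varepsilon\le1$, take $b=\lceil k/\log_2k\rceil$ and $\rho=\tanh(\varepsilon/2)$, and give each index in $S_t$ to a new user. This takes $O(\log k\log(1/\beta)/(\alpha\varepsilon)^2)$ rounds and at most $bT=O(n^*)$ users.

**Proper output.** When $L_{i^*}(\bar\theta)\le\alpha$, the hypothesis nearest to $\bar\theta$ is within $\mathrm{OPT}+\alpha$ of it. That hypothesis is therefore within $3\,\mathrm{OPT}+2\alpha$ of $p$.

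### 3.3 Algorithm without interaction

Write $j\prec_xi$ if $h_j(x)<h_i(x)$, or if the values are equal and $j<i$. Choose $d=O(1/\gamma)$ as in Appendix B.4, and let $\xi=\alpha e^{-3d}/8$.

> **Algorithm 2.**
> 1. For every $(i,j_1,\dots,j_d)\in[k]^{d+1}$, estimate $p(\{x:j_1\prec_xi,\dots,j_d\prec_xi\})$ to accuracy $\xi$. Use randomized response on disjoint groups of users.
> 2. Let $\mathcal P$ be the set of distributions within $\xi$ of all estimates, and let $z_i=\inf_{p'\in\mathcal P}\mathrm{TV}(p',h_i)$.
> 3. Return a distribution $\theta$ with $(1-\gamma/2)\mathrm{TV}(\theta,h_i)\le z_i+\alpha/2$ for all $i$. If none exists, return $h_1$.

**Theorem 3.** *For $\gamma\in(0,1]$, Algorithm 2 is a non-interactive $\varepsilon$-LDP protocol that is $(2+\gamma,\alpha,\beta)$-accurate with*
$$\frac{k^{O(1/\gamma)}\log(1/\beta)}{\alpha^2\min\{\varepsilon^2,1\}}$$
*users.*

This bounds the number of users only. We make no claim about the server's running time.

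## 4 Lower bounds for local privacy

We first show that Theorem 2 cannot be improved by more interaction or a larger factor.

**Theorem 4 (Lower bound with interaction).** *There are $k$ hypotheses on which every fully interactive, $\varepsilon$-LDP, $(C,\alpha,\beta)$-accurate protocol needs $\Omega(n^*)$ users, for any $C$.*

The next theorem shows that the exponent in Theorem 3 is optimal up to logarithms.

**Theorem 5 (Lower bound without interaction).** *There is an absolute constant $c>0$ such that, for every sufficiently small $\gamma>0$, there are $\alpha_\gamma,\beta_\gamma,c_\gamma>0$ with the following property. For all sufficiently large $k$, there are $k$ hypotheses on which every non-interactive, $\varepsilon$-LDP, $(2+\gamma,\alpha_\gamma,\beta_\gamma)$-accurate protocol has*
$$n\ge\frac{c_\gamma}{(e^\varepsilon-1)^2}\,k^{c/(\gamma\log^4(1/\gamma))}.$$

**Proof outline.** Both theorems use hypotheses that bias one coordinate of the hypercube. For Theorem 4, a transcript reveals $O(\kappa)$ information about each user. This information is divided among the $k$ coordinates, so some hypothesis is hard to distinguish from the uniform distribution.

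Theorem 5 has three steps. First, we prove an approximate converse to (1): an accurate protocol must output a distribution nearly as close to $h_i$ as the data distribution is. Second, for a set $S$ of $4d^2$ hypotheses, we construct one data distribution near each member of $S$. These distributions agree in all Fourier coefficients of degree below $d$, yet no single output is equally near almost all members of $S$. Third, a non-interactive protocol with $o(k^d)$ users cannot distinguish them when $S$ is random. Appendix C contains the details.

## 5 Conclusion

We determined the sample complexity of locally private hypothesis selection up to a constant and showed that it is attained with the optimal factor $2$. The fixed-comparator guarantee of bandit dynamics is what makes a rate linear in $k$ possible. Without interaction, the exponent of $k$ grows nearly linearly in $1/(C-2)$. The optimal number of rounds for factor $2$ and the logarithmic gap in this exponent remain open.

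## A Preliminaries on online learning and polynomials

**Mirror descent.** The iterates $q_t$ have positive entries, since the partial derivatives of $\Psi$ tend to $-\infty$ at zero. The optimality condition in step 5 gives, for $q^*\in\Delta_k$,
$$\hat g_t^\top(q^*-q_{t+1})\le D_\Psi(q^*,q_t)-D_\Psi(q^*,q_{t+1})-D_\Psi(q_{t+1},q_t).$$
Summing over $t$,
$$\sum_t\hat g_t^\top(q^*-q_t)\le D_\Psi(q^*,q_1)+\sum_t\big[\hat g_t^\top(q_{t+1}-q_t)-D_\Psi(q_{t+1},q_t)\big].\tag{3}$$

**Freedman's inequality** (Freedman, 1975). If $Z_1,\dots,Z_T$ are martingale differences with $|Z_t|\le R$ and conditional variances at most $v$, then
$$\Pr\Big(\sum_tZ_t\ge\lambda\Big)\le\exp\Big(-\frac{\lambda^2}{2Tv+2R\lambda/3}\Big).$$

**The Markov inequalities** (see Rivlin, 1990). Let $Q(z)=\sum_{j\le d}a_jz^j$ and $\|Q\|=\max_{[-1,1]}|Q|$. Then
$$\|Q'\|\le d^2\|Q\|,\qquad |a_j|\le\frac{d^j}{j!}\|Q\|.\tag{4}$$

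**Symmetrization** (Minsky and Papert, 1969). Let $x$ be uniform on $\{\pm1\}^s$ and let $\bar x$ be the mean of its coordinates. If $G$ has degree at most $d$, then $\mathbf E[G(x)\mid\bar x]=Q(\bar x)$ for a polynomial $Q$ of degree at most $d$.

## B Omitted proofs in Sections 2 and 3

### B.1 Proof of Lemma 1

Let $w_i(x)=\sum_{j\prec_xi}q_j$. For each $x$, the intervals $I_i(x)=(w_i(x),w_i(x)+q_i]$ partition $(0,1]$. Define
$$H_t(x)=h_i(x)\ \text{ for }t\in I_i(x),\qquad M(t)=\int H_t\,d\mu,\qquad f_i^t(x)=\frac{|I_i(x)\cap(0,t]|}{q_i}.$$
Then $\sum_iq_if_i^t\equiv t$. Both $H_t(x)$ and $M(t)$ are nondecreasing and left-continuous in $t$.

Let $t_0=\min_iq_i/2$. Since $H_{t_0}=\min_ih_i$ and $H_{1-t_0}=\max_ih_i$, we have $M(t_0)\le1\le M(1-t_0)$. Hence
$$\tau=\sup\{t\in[t_0,1-t_0]:M(t)\le1\}$$
satisfies $M(\tau)\le1\le M(\tau+)$. Let $\theta$ be a convex combination of $H_\tau$ and $H_{\tau+}$ with integral one, and let $f_i=f_i^\tau$.

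If $h_i(x)<\theta(x)$, then $I_i(x)$ contains no point above $\tau$, so $f_i(x)=1$. If $h_i(x)>\theta(x)$, it contains no point at or below $\tau$, so $f_i(x)=0$. Therefore $\langle f_i,\theta-h_i\rangle=\int(\theta-h_i)_+d\mu=\mathrm{TV}(\theta,h_i)$. Finally,
$$L_i(\theta)\le\langle f_i,\theta-h_i\rangle-\langle f_i,p-h_i\rangle=g_i,\qquad q^\top g=\langle\tau,\theta-p\rangle=0.\qquad\blacksquare$$

### B.2 Proof of Theorem 1

Let $K=k/b\ge1$ and $g_{t,j}=\langle f_{t,j},\theta_t-p\rangle$. We have $|y_{t,j}|\le1$, and its mean given the past and $S_t$ is $\rho g_{t,j}$. Thus $\hat g_t$ has conditional mean $\rho g_t$ given the past. Since $(1-r)^b\le1/(1+br)$,
$$\frac1{\pi_{t,j}}\le1+\frac1{br_{t,j}}\le3K.\tag{5}$$

**Regret for the estimates.** The bracket in (3) is a sum over coordinates, and those outside $S_t$ contribute at most zero. Fix a coordinate in $S_t$ and drop the subscripts. Its contribution is at most
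$$\sup_{x\ge0}\Big\{\hat g(x-q)-A\frac{(\sqrt x-\sqrt q)^2}{\sqrt q}-B\Big(x\log\frac xq-x+q\Big)\Big\}.$$
Both subtracted terms are nonnegative, so we may discard either one.

If $br\ge1$, then $|\hat g|\le2\le B$. Keeping the Shannon term gives
$$Bq\big(e^{\hat g/B}-1-\hat g/B\big)\le q\hat g^2/B\le4q/B.$$
These coordinates contribute at most $4/B=a/4$ in total.

If $br<1$, then $|\hat g|\le2/(br)$. From $r\ge\sqrt{q/k}$ and $r\ge q/2$,
$$\sqrt q\,|\hat g|\le2\sqrt k/b\le A/2,\qquad q|\hat g|\le4/b.$$
Keeping the Tsallis term and writing $z=\sqrt x-\sqrt q$ gives
$$\hat g(z^2+2z\sqrt q)-\frac{Az^2}{\sqrt q}\le2\hat gz\sqrt q-\frac{Az^2}{2\sqrt q}\le\frac{2\hat g^2q^{3/2}}A\le\frac{16\sqrt k}{Ab^2}.$$
There are at most $b$ such coordinates, so they also contribute at most $a/4$.

For the unit vector $\mathbf e_i$,
$$D_\Psi(\mathbf e_i,q_1)\le2A\sqrt k+B\log k=\frac{128K+16\log k}{a}\le\frac{aT}4.$$
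Hence, on every run,
$$\sum_t(\hat g_{t,i}-q_t^\top\hat g_t)\le3aT/4.\tag{6}$$

**Concentration.** Let $Z_t=\rho g_{t,i}-\hat g_{t,i}+q_t^\top\hat g_t$. These are martingale differences because $q_t^\top g_t=0$. By (5),
$$|q_t^\top\hat g_t|\le\sum_{j\in S_t}(q_{t,j}+2/b)\le3.$$
Also by (5), both $|\hat g_{t,i}|$ and its conditional second moment are at most $3K$. So $|Z_t|\le7K$, and its conditional variance is at most $2\cdot3K+2\cdot9\le24K$. Freedman's inequality gives
$$\Pr\Big(\sum_tZ_t\ge aT/4\Big)\le\exp\Big(-\frac{a^2T}{800K}\Big)\le\beta.$$
Outside this event, (6) yields $\rho\sum_tg_{t,i}\le aT$. Convexity and (2) then give $L_i(\bar\theta)\le\frac1T\sum_tg_{t,i}\le\alpha$. Accuracy follows from (1). ∎

### B.3 Proof of Theorem 2

Each sign takes either value with probability between $(1-\rho)/2$ and $(1+\rho)/2$. A user sends at most $b$ signs, so the likelihood ratio is at most $((1+\rho)/(1-\rho))^b=e^\varepsilon$.

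If $\varepsilon\le1$, then $b=1$ and $\rho\ge\varepsilon/3$, so Theorem 1 requires $O(k\log(1/\beta)/(\alpha\varepsilon)^2)$ users. If $\varepsilon>1$, then $\rho\ge1/3$ and $k/b\le1+2k/\varepsilon$. Both cases give $O(n^*)$. ∎

### B.4 Proof of Theorem 3

We randomize the level $\tau$ with a Jackson-type kernel.

**Lemma 2.** *For every $\tau\in(0,1)$ and odd $m\ge3$, there is a random variable $t\in[0,1]$ whose density is a polynomial of degree below $4m$ and which satisfies*
$$\mathbf E\min\Big\{\frac t\tau,\frac{1-t}{1-\tau}\Big\}\ge1-\frac{C_0}m,$$
*where $C_0$ is an absolute constant.*

*Proof.* By reflection, assume $\tau\le1/2$. Set
$$\tau_1=\max\{\tau,1/m\},\qquad t_0=\tau_1+1/m\le2\tau_1,\qquad y_0=\sqrt{t_0}\in[1/m,1].$$
Let $T_m$ be the Chebyshev polynomial and $J(y)=\big(2T_m(y/2)/(my)\big)^8$. This is an even polynomial of degree $8(m-1)$ with $J(2\sin\phi)=(\sin m\phi/(m\sin\phi))^8$. Thus $J(y)\lesssim(1+m|y|)^{-8}$ on $[-2,2]$, and $J(y)\gtrsim1$ for $|y|\le1/m$.

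Give $t$ the density proportional to $J(\sqrt t-y_0)+J(\sqrt t+y_0)$. This expression is even in $\sqrt t$, so it is a polynomial in $t$ of degree below $4m$.

Substitute $y=\sqrt t$ and write $R=1+m|y-y_0|$. The interval $[y_0-1/m,y_0]$ shows that the normalizing constant is $\gtrsim y_0/m$. Moreover, $y\le y_0R$, $|t-t_0|\le2y_0R^2/m$, and $J(y\pm y_0)\lesssim R^{-8}$. Therefore
$$\mathbf E(t-t_0)^2\lesssim\frac m{y_0}\cdot\frac{y_0^3}{m^2}\int_0^1R^{-3}\,dy\lesssim\frac{t_0}{m^2}.$$
Finally,
$$1-\min\Big\{\frac t\tau,\frac{1-t}{1-\tau}\Big\}\le\frac{(\tau_1-t)_+}{\tau_1}+2(t-\tau)_+\le\frac{m(t-t_0)^2}{4\tau_1}+2|t-t_0|+\frac4m.$$
Each term has expectation $O(1/m)$. ∎

Let $m$ be the smallest odd integer that is at least $\max\{3,2C_0/\gamma\}$, and let $d=4m$. By Hoeffding's inequality, $O(\log(k^{d+1}/\beta)/(\xi^2\min\{\varepsilon^2,1\}))$ users per query make all estimates $\xi$-accurate with probability at least $1-\beta$. This gives the stated number of users.

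Assume that all estimates are accurate. Then $p\in\mathcal P$ and $z_{i^*}\le\mathrm{OPT}$. Any $\theta$ satisfying step 3 has $\mathrm{TV}(\theta,h_{i^*})\le(1+\gamma)\mathrm{OPT}+\alpha$, which implies the claimed accuracy. It remains to show that such a $\theta$ exists.

Fix $q$ with positive entries, and use the notation of Appendix B.1, writing $\theta_q$ for its distribution. The function
$$V(t):=\sum_iq_i\langle f_i^t,p-h_i\rangle=t-\int_0^tM(v)\,dv$$
is concave. It satisfies $V(0)=V(1)=0$ and $V(\tau)=\sum_iq_i\mathrm{TV}(\theta_q,h_i)$. For $t$ from Lemma 2, concavity gives $\mathbf EV(t)\ge(1-\gamma/2)V(\tau)$.

Write $\Pr(t\ge v)=Q(2v-1)$, where $\deg Q\le d$ and $\|Q\|\le1$. The averaged test is
$$F_i(x):=\mathbf Ef_i^t(x)=\frac1{q_i}\int_0^{q_i}Q\big(2w_i(x)+2v-1\big)\,dv.$$
By (4), it is a polynomial in $w_i(x)$ whose absolute coefficients sum to at most $\sum_j(3d)^j/j!\le e^{3d}$. For $1\le l\le d$,
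$$w_i(x)^l=\sum_{j_1,\dots,j_l}q_{j_1}\cdots q_{j_l}\,\mathbf 1[j_1\prec_xi,\dots,j_l\prec_xi]$$
is a convex combination of queried indicators, since indices may repeat. Thus $|\langle F_i,p'-p\rangle|\le2\xi e^{3d}=\alpha/4$ for every $p'\in\mathcal P$. It follows that $z_i\ge\langle F_i,p-h_i\rangle-\alpha/4$. Averaging over $q$,
$$(1-\gamma/2)\inf_\theta\sum_iq_i\mathrm{TV}(\theta,h_i)\le q^\top z+\alpha/4.\tag{7}$$
Both sides are Lipschitz in $q$, so (7) holds on all of $\Delta_k$.

The vectors that dominate $((1-\gamma/2)\mathrm{TV}(\theta,h_i))_i$ for some $\theta$ form a convex, upward-closed set. If $(z_i+\alpha/2)_i$ were outside it, a weakly separating hyperplane would give $q\in\Delta_k$ for which the left side of (7) is at least $q^\top z+\alpha/2$. This is impossible. ∎

## C Omitted proofs in Section 4

### C.1 Proof of Theorem 4

Let $\mu$ be uniform on $\{\pm1\}^k$, and let $h_j(x)=1+\delta x_j$ with $\delta=5\alpha\le1/2$. Distinct hypotheses are at distance $\delta/2>2\alpha$, so the events $E_j=\{\mathrm{TV}(\hat\theta,h_j)\le\alpha\}$ are disjoint. Let $P_0$ and $P_j$ be the laws of the transcript and the server's coins under $\mu$ and $h_j$. Accuracy gives $P_j(E_j)\ge1-\beta$.

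Given the server's coins, the probability of a transcript is a product with one factor per user, each depending only on that user's sample. Under $P_0$, the samples are therefore independent given the transcript. By privacy, the posterior $\nu_v$ of user $v$ satisfies $e^{-\varepsilon}\mu\le\nu_v\le e^\varepsilon\mu$.

Let $m_{v,j}=\mathbf E_{\nu_v}x_j$. Then $\mathbf E_0m_{v,j}=0$ and $dP_j/dP_0=\prod_v(1+\delta m_{v,j})$. Using $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
$$D_{\rm KL}(P_0\|P_j)\le\delta^2\sum_v\mathbf E_0m_{v,j}^2.$$
Subadditivity of entropy and Pinsker's inequality give
$$\frac12\sum_jm_{v,j}^2\le D_{\rm KL}(\nu_v\|\mu)\le D_{\rm KL}(\nu_v\|\mu)+D_{\rm KL}(\mu\|\nu_v)\le\varepsilon\|\nu_v-\mu\|_1\le2\varepsilon(1-e^{-\varepsilon})\le2\kappa.$$
Also $|m_{v,j}|\le1$. Hence $\sum_jD_{\rm KL}(P_0\|P_j)\le n\delta^2\min\{4\kappa,k\}$.

At least $k-1$ indices satisfy $P_0(E_j)\le1/2$. For each of them, data processing gives
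$$D_{\rm KL}(P_0\|P_j)\ge\tfrac12\log(1/\beta)-\log2\ge\tfrac16\log(1/\beta).$$
Consequently $n\gtrsim\alpha^{-2}\max\{k/\kappa,1\}\log(1/\beta)$.

Some $j$ also has $P_0(E_j)\le1/k$. Cauchy–Schwarz with the likelihood ratio of the raw samples gives $(1-\beta)^2\le(1+\delta^2)^n/k$. Thus $n\gtrsim\alpha^{-2}\log k$. Together these bounds give $n=\Omega(n^*)$. ∎

### C.2 Accuracy forces closeness to the hypotheses

For the rest of the paper, $\mu$ is uniform on $\{\pm1\}^k\times[0,1)$ and $h_i(x,z)=1+\eta x_i$. We use $z$ to hide a perturbation on a small random set, as in the birthday arguments of Chan et al. (2014) and Bousquet et al. (2019).

**Lemma 3.** *Let $u$ be a function of $x$ with $\mathbf Eu=0$ and $|u|\le U$, where $U\ge1$ and $\eta U\le1/4$. If a $(C,\alpha,\beta)$-accurate protocol is run on $h_i+\eta u$, then with probability at least $1-\beta$,*
$$(1-4\eta U)\|\hat\theta-h_i\|_1\le(C-1)\eta\|u\|_1+2\alpha.\tag{8}$$

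*Proof.* Divide each fiber $\{x\}\times[0,1)$ into $N$ equal cells. Independently in each cell, choose a cyclic interval with a uniform starting point that occupies a fraction $\lambda(x)=2\eta|u(x)|$ of the cell. Let $W$ be the union of these intervals, and set
$$p_W=h_i+\tfrac12\operatorname{sign}(u)\mathbf 1_W.$$
This is a probability density with $\|p_W-h_i\|_1=\eta\|u\|_1$ and $\mathbf E_Wp_W=h_i+\eta u$. For a fixed density $\theta$,
$$\mathbf E_W\|\theta-p_W\|_1\ge\int\Big[(1-\lambda)|\theta-h_i|+\lambda\big(\tfrac12-|\theta-h_i|\big)\Big]d\mu\ge\Lambda(\theta),$$
where $\Lambda(\theta)=(1-4\eta U)\|\theta-h_i\|_1+\eta\|u\|_1$. The bound by $\Lambda(\theta)$ also holds if $\theta$ has a singular part, which adds equally to both distances.

Run the protocol on $p_W$. Obtain $W'$ by redrawing the intervals in the cells that contain samples. The likelihood of the samples involves only those cells. So $W'$ has the law of $W$ and is independent of $\hat\theta$. Also $\|p_W-p_{W'}\|_1\le n/N$.

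Given $\hat\theta$, the quantity $\|\hat\theta-p_{W'}\|_1$ is a sum of independent terms, one per cell. Each varies by at most the measure of its cell, so the variance is at most $1/N$. By Chebyshev's inequality and accuracy, with probability at least $1-\beta-N^{-1/2}$,
$$\Lambda(\hat\theta)\le C\eta\|u\|_1+2\alpha+n/N+N^{-1/4}.$$
On tuples that lie in distinct cells, the marginal density of the samples equals $(h_i+\eta u)^{\otimes n}$. The two sample laws are therefore within $O(n^2/N)$ in total variation. Letting $N\to\infty$ proves (8). ∎

For real $v$ and signs $(x_j)_{j\in J}$, the average of $|v-x_j|$ is at least $1-|\sum_{j\in J}x_j|/|J|$. Integrating, every distribution $\theta$ satisfies
$$\frac1{|J|}\sum_{j\in J}\|\theta-h_j\|_1\ge\eta\Big(1-\frac1{|J|}\mathbf E\Big|\sum_{j\in J}x_j\Big|\Big).\tag{9}$$

### C.3 Distributions with equal low-degree parts

**Lemma 4.** *Let $d$ be sufficiently large and $s=4d^2$. There are mean-zero functions $\psi,e_1,\dots,e_s$ on $\{\pm1\}^s$ such that each $e_i$ has no Fourier coefficient of degree below $d$, and $u_i:=\psi+e_i-x_i$ satisfies*
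$$\|u_i\|_1\le1-\mathbf E|\bar x|-\zeta,\qquad\zeta=\frac{c_1}{d\log^4d},$$
*for an absolute constant $c_1>0$.*

*Proof.* Minimize $\frac1s\sum_i\|u_i\|_1$ over all $\psi$ and all $e_i$ with no coefficient of degree below $d$. Taking odd parts makes the means zero without increasing the norms. Averaging over simultaneous permutations of indices and coordinates makes each norm at most the average. So it suffices to bound this minimum.

By linear programming duality, the minimum equals
$$\max\Big\{\mathbf E\,\frac1s\sum_ix_if_i(x)\ :\ |f_i|\le1,\ \ \deg f_i<d,\ \ \sum_if_i=0\Big\}.$$
Fix feasible $f_i$ and let $G=\frac1s\sum_ix_if_i$. For either sign $\omega$,
$$|G|=\Big|\frac1s\sum_i(x_i-\omega)f_i\Big|\le1-\omega\bar x.$$
Hence $|G|\le1-|\bar x|$. Symmetrization gives a polynomial $Q$ of degree at most $d$ with $\mathbf EG=\mathbf EQ(\bar x)$ and $|Q(\bar x)|\le1-|\bar x|$. Every point of $[-1,1]$ is within $1/s$ of a possible value of $\bar x$. By (4), $\|Q\|\le1+d^2\|Q\|/s$, so $\|Q\|\le2$.

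Put $\sigma=s^{-1/2}=1/(2d)$, $Z=\bar x/\sigma$, and $R(z)=(1-Q(\sigma z))/\sigma$. Then $R(Z)\ge|Z|$ and
$$\mathbf EG=1-\mathbf E|\bar x|-\sigma\,\mathbf E\big[R(Z)-|Z|\big].\tag{10}$$
By (4), for $j\ge1$ the $j$th coefficient of $R$ has absolute value at most $2^{1-j}/\sigma$. Let $P$ be the truncation of $R$ to degree $\ell=\lceil\log_2(2s)\rceil$. Then $|R-P|\le\sigma$ on $[-1,1]$.

The two one-sided derivatives of $D(z)=P(z)-|z|$ at zero differ by $2$. So on one of the intervals $I=[0,1]$ and $I=[-1,0]$, the function $D$ is a polynomial of degree at most $\ell$ with $\max_I|D'|\ge1$. On a unit interval, (4) reads $\max_I|D'|\le2\ell^2\max_I|D|$. This first gives $\max_I|D|\ge1/(2\ell^2)$. It then gives $|D|\ge1/(4\ell^2)$ on a subinterval of length $1/(4\ell^2)$ next to a maximizer.

The values of $Z$ form a grid with spacing $2\sigma$. By Stirling's formula, each grid point in $[-1,1]$ has probability $\gtrsim\sigma$. For large $d$, the subinterval therefore has probability $\gtrsim\ell^{-2}$. When $Z$ lies in it,
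$$R(Z)-|Z|=\big|R(Z)-|Z|\big|\ge\frac1{4\ell^2}-\sigma\ge\frac1{8\ell^2}.$$
Thus $\mathbf E[R(Z)-|Z|]\gtrsim\ell^{-4}$, and (10) proves the lemma. ∎

### C.4 Proof of Theorem 5

Choose $d=\lfloor c_2/(\gamma\log^4(1/\gamma))\rfloor$, where the absolute constant $c_2$ is small enough that $\zeta>4\gamma$. Let $U\ge1$ bound the absolute values of all functions in Lemma 4. It depends only on $\gamma$. Set
$$\eta=\frac\gamma{4U},\qquad\alpha_\gamma=\frac{\gamma\eta}2,\qquad\beta_\gamma=\frac\gamma4.$$
Let $k\ge s$, and suppose that an accurate non-interactive protocol has
$$n\le\frac{\beta_\gamma^2(k/s)^d}{(e^\varepsilon-1)^2}.\tag{11}$$

Let $S=(S_1,\dots,S_s)$ be a uniformly random tuple of distinct indices in $[k]$. Define the densities
$$p_S=1+\eta\psi(x_S),\qquad p_{S,i}=p_S+\eta e_i(x_S)=h_{S_i}+\eta u_i(x_S).$$

**The protocol cannot distinguish them.** Fix the server's coins and one user, whose channel is $\mathcal K(y\mid x,z)$. Since the protocol is non-interactive, this channel does not depend on $S$. Let $\bar{\mathcal K}(y)$ be the message law under $\mu$, and let
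$$\varphi_y(x)=\frac{\int_0^1\mathcal K(y\mid x,z)\,dz}{\bar{\mathcal K}(y)}.$$
Privacy gives $|\varphi_y-1|\le e^\varepsilon-1$. Since $p_S\ge1/2$, the $\chi^2$-divergence of the message law under $p_{S,i}$ from that under $p_S$ is at most
$$2\eta^2\sum_y\bar{\mathcal K}(y)\big(\mathbf E_x[\varphi_y(x)e_i(x_S)]\big)^2.$$
The Fourier coefficients of $e_i(x_S)$ lie on subsets of $S$ of size at least $d$. A fixed set of such size is contained in $S$ with probability at most $(s/k)^d$. By Cauchy–Schwarz and Parseval,
$$\mathbf E_S\big(\mathbf E_x[\varphi_y(x)e_i(x_S)]\big)^2\le U^2\sum_{|F|\ge d}\hat\varphi_y(F)^2\Pr(F\subseteq S)\le U^2(e^\varepsilon-1)^2(s/k)^d.$$
The messages are independent given the server's coins, and $D_{\rm KL}\le\chi^2$. By (11), the KL divergence between the two transcript laws, with the coins included, is at most $\beta_\gamma^2$ on average over $S$. By Pinsker's and Jensen's inequalities, their total variation distance is at most $\beta_\gamma$ on average.

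**No output is close to all of them.** Call $i\in[s]$ *good* if
$$(1-\gamma)\|\hat\theta-h_{S_i}\|_1\le\eta\big[(1+\gamma)(1-\mathbf E|\bar x|-\zeta)+\gamma\big].$$
By Lemmas 3 and 4, $i$ is good with probability at least $1-\beta_\gamma$ under $p_{S,i}$. Under $p_S$ with random $S$, it is therefore good with probability at least $1-2\beta_\gamma$. So for some $S$ and some output, the set $J$ of good indices has $|J|\ge(1-\gamma/2)s$.

By Jensen's inequality, $\mathbf E|\sum_{i\in J}x_i|\le s\,\mathbf E|\bar x|$. Hence
$$\frac1{|J|}\mathbf E\Big|\sum_{i\in J}x_i\Big|\le\mathbf E|\bar x|+\gamma.$$
Averaging the definition of a good index over $J$ and applying (9), we obtain
$$(1-\gamma)(1-\mathbf E|\bar x|-\gamma)\le(1+\gamma)(1-\mathbf E|\bar x|-\zeta)+\gamma.$$
This implies $\zeta\le4\gamma$, a contradiction. So (11) fails, which proves the theorem with $c_\gamma=\beta_\gamma^2s^{-d}$ and $c=c_2/2$. ∎
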